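# Model selection for a bounded stationary density under arithmetical mixing: exact threshold and minimax price in discrete and continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Merlevède proved an oracle inequality for the estimation of a bounded marginal density over regular collections of at most $n^\epsilon$ linear models. They assume $\beta_\tau\le(1+\tau)^{-1-\theta}$, with $\theta>3$ in discrete time and $\theta>2\epsilon+3$ in continuous time. We show that a selection rule based on medians satisfies the same inequality, for the same collections, as soon as $\theta\ge1$. This holds in both time settings and under $\alpha$-mixing as well as $\beta$-mixing, and the rule involves no unknown constant. For every $\theta\in(0,1)$ there are regular collections for which no estimator satisfies the inequality. We also treat arbitrary finite collections under $\beta$-mixing with any $\theta>0$, keeping the usual link between the $\mathbb L_\infty$ and $\mathbb L_2$ norms on sums of two models. For $2\le D\le n$ and $\ln4\le H\le n$, the worst-case price of selecting among $e^H$ models of dimension $D$ has the exact order
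$$\frac Dn+\min\Big\{\frac{HD^{1/(1+\theta)}}n,\Big(\frac Hn\Big)^{\frac{1+\theta}{2+\theta}}\Big\}.$$

**Mathematics Subject Classification.** 62G07, 62M99, 62C20.

**Keywords.** Density estimation, model selection, mixing processes, continuous time, median of means, minimax lower bound.

## 1. Introduction

Let $(X_\tau)$ be a mixing process with marginal density $f$, observed for $\tau\in[0,n]$ or for $\tau=1,\dots,n$. We estimate $f_A=f\mathbb 1_A$, where $A$ is compact and $f_A$ is bounded. We are given linear spaces $(S_m)_{m\in\mathcal M_n}$ of dimensions $D_m$, and $f_m$ denotes the projection of $f_A$ on $S_m$. We ask how much mixing is needed for an estimator to satisfy
$$\mathbb E\|\tilde f-f_A\|^2\le\inf_{m\in\mathcal M_n}\Big(3\|f_A-f_m\|^2+C\frac{D_m}n\Big),\tag{1.1}$$
where $\|\cdot\|$ is the norm of $\mathbb L_2(A)$. Throughout, a mixing rate $\theta$ means coefficients of order at most $\tau^{-1-\theta}$.

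For independent data, such bounds are due to Birgé and Massart [5]. Under $\beta$-mixing, Viennet [21] showed that summable coefficients suffice for a single model, and Tribouley and Viennet [19] built adaptive wavelet estimators. The main theorem of Comte and Merlevède [7, Th. 3.1] gives (1.1) for a penalized projection estimator and any regular collection with $|\mathcal M_n|\le n^\epsilon$. It requires $\beta$-mixing with $\theta>3$ in discrete time and $\theta>2\epsilon+3$ in continuous time, and its penalty involves a bound on the mixing coefficients. As in [7], we make no assumption on sample paths of the kind used by Castellana and Leadbetter [6] to obtain faster rates.

In discrete time, Lerasle obtained oracle inequalities in probability for $\theta>2$, without assuming $f$ bounded. He treated nested models in [12]. In [13] he treated collections of polynomial size, with resampling penalties and a leading constant tending to one. Asin and Johannes [2] gave a fully data-driven choice of dimension for orthogonal series.

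Less is known under $\alpha$-mixing. The results of [7] require either $\theta>2\epsilon+5$ and a Lipschitz condition on joint densities, or geometrical mixing, in which case a factor $\ln n$ is lost. Ammous, Dedecker and Duval [1] obtain an oracle inequality with a logarithmic loss for a Fourier estimator, with a remainder $O(1/n)$ when $\theta>4$. They point out that the available adaptive results all need $\theta>2$, and that no explanation for this is known.

We prove the following, in both time settings.

1. For the collections of [7], inequality (1.1) is attainable as soon as $\theta\ge1$, under $\alpha$-mixing alone. There is no logarithmic loss and no condition on joint densities, and the constant 3 can be replaced by any number larger than 1. Under $\beta$-mixing the condition $|\mathcal M_n|\le n^\epsilon$ is not needed. For trigonometric spaces, dyadic piecewise polynomials and wavelets, any $\theta>0$ suffices.
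2. The threshold $\theta=1$ is exact. Below it, (1.1) fails for every estimator on some collection allowed in [7], even under $\beta$-mixing.
3. Under $\beta$-mixing with any $\theta>0$, and conditions [M1] and [M2] below, we determine up to constants the term that must replace $D_m/n$ for a collection of arbitrary size. The estimator attaining it uses bounds on $f$ and on the mixing coefficients.

A change of estimator is necessary: with a penalty proportional to $D_m/n$, the estimator of [7] can violate (1.1) for every $\theta<2$.

Our rule compares projection estimators in pairs on a held-out part of the sample. Selection by pairwise comparisons goes back to Le Cam and Birgé; see Baraud [3], and Lecué and Lerasle [11] for a min-max version with medians of means. Lerasle and Oliveira [14] already used medians of means for density estimation and for mixing data, and Lovas and Tukora [16] study them under polynomial $\alpha$-mixing. Our strongly mixing case needs a bound of the type proved by Lugosi and Mendelson [17] for independent vectors. We derive it from the perceptron argument of Novikoff [18], used as a compression scheme in the sense of [15].

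Section 2 describes the framework and the rule. Section 3 treats regular collections. Section 4 treats general collections and contains the lower bounds. Section 5 discusses the penalty, and Section 6 gives the proofs.

## 2. The framework

We assume that $n\ge3$, that every $X_\tau$ has density $f$, and that $\|f_A\|_\infty\le K$. The upper bounds need no further stationarity. Functions on $A$ are extended by zero, and $[z]$ is the integer part of $z$.

### 2.1. Mixing assumptions

For two $\sigma$-fields, let
$$\alpha(\mathcal F,\mathcal G)=\sup_{E\in\mathcal F,\,E'\in\mathcal G}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|.$$
Let $\beta(\mathcal F,\mathcal G)$ be the total variation distance between the joint law on $\mathcal F\otimes\mathcal G$ and the product of its marginals. One has $2\alpha\le\beta\le1$. For $\gamma=\alpha$ or $\beta$, put
$$\gamma_\tau=\sup_s\gamma\big(\sigma(X_t,t\le s),\sigma(X_t,t\ge s+\tau)\big).$$

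**[AR]** The process is $\gamma$-mixing with rate $\theta>0$ if $\gamma_\tau\le c_0(1+\tau)^{-1-\theta}$ for all $\tau\ge0$.

In [7], $c_0=1$. Continuous time processes are assumed jointly measurable, and $\sigma$-fields are completed. A discrete time process is identified with $t\mapsto X_{\lceil t\rceil}$, which multiplies $c_0$ by at most $2^{1+\theta}$. It is therefore enough to prove the upper bounds in continuous time.

### 2.2. Collections of models

The set $\mathcal M_n$ is finite. The conditions of [7] are the following.

**[M1]** Each $S_m$ is a linear subspace of $\mathbb L_2(A)$, and $1\le D_m\le n$.

**[M2]** For all $m,m'$ and all $t\in S_m+S_{m'}$, $\ \|t\|_\infty\le\Phi_0\sqrt{\dim(S_m+S_{m'})}\,\|t\|$.

**[M3]** For all $x>0$, $\ \sum_m\sqrt{D_m}\,e^{-x\sqrt{D_m}}\le\Sigma(x)$, where $\Sigma(x)$ is finite and does not depend on $n$.

A collection satisfying all three is called regular. We also use a version of [M3] adapted to the mixing rate.

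**[M3($\theta$)]** For all $x>0$, $\ \sum_m\exp(-xD_m^{\theta/(1+\theta)})\le\Sigma(x)$.

Condition [M3] implies [M3(1)]. The usual nested collections satisfy [M1], [M2] and [M3($\theta$)] for every $\theta>0$. They include trigonometric spaces, piecewise polynomials on regular dyadic partitions, and dyadic wavelet spaces (see [5]).

We measure the size of a collection by
$$H(D)=\ln|\{m\in\mathcal M_n:D_m\le D\}|.$$
Under [M3($\theta$)],
$$H(D)\le xD^{\theta/(1+\theta)}+\ln\Sigma(x)\quad\text{for all }x>0.\tag{2.1}$$

The *level* of $m$ is $j(m)=\lceil\log_2D_m\rceil$, and the level of a pair $(m,m')$ is $j(m)\vee j(m')$. The index $j$ always runs over the levels that occur, of which there are at most $\log_2n+2$. With $H_j=H(2^j)$, there are at most $e^{2H_j}$ pairs of level $j$.

### 2.3. The estimators

Fix $\eta\in(0,1/3]$ and put $c_\eta=(1+3\eta)/(1-\eta)$. Thus $c_{1/3}=3$, and $c_\eta\to1$ as $\eta\to0$.

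For a time interval $I$, let $P_It=|I|^{-1}\int_It(X_s)\,ds$. If a space $V$ has orthonormal basis $(\varphi_\lambda)$, its projection estimator computed on $I$ is
$$\hat f_{V,I}=\sum_\lambda(P_I\varphi_\lambda)\varphi_\lambda.$$
Its mean is the projection $f_V$ of $f_A$ on $V$.

*Candidates.* Let $\hat f_m$ be the projection estimator on $S_m$ computed on $(0,(1-2\eta)n]$. Let $\bar f_m$ be its projection on a closed convex set $\mathcal C$, which is either
$$\mathcal C_2=\{t:\|t\|^2\le\ln n\}\qquad\text{or}\qquad\mathcal C_\infty=\{t:0\le t\le K\}.$$

*Blocks.* Each level $j$ is given an even integer $k_j$. Put $q_j=\eta n/(2k_j)$ and
$$I_{j,i}=(1-\eta)n+\big((2i-2)q_j,(2i-1)q_j\big],\qquad1\le i\le k_j.$$
We write $\operatorname{Med}_i$ for the midpoint of the two central values of a list indexed by $i$.

*Selection.* Each level is also given a number $p_j>0$, possibly random. Set
$$\operatorname{pen}(m)=\|\hat f_m-\bar f_m\|^2+p_{j(m)}.$$
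For a pair of level $j$, set
$$\Gamma(m,m')=\|\bar f_m\|^2-\|\bar f_{m'}\|^2-2\operatorname{Med}_iP_{I_{j,i}}(\bar f_m-\bar f_{m'})+\operatorname{pen}(m)-\operatorname{pen}(m').$$
The estimator is
$$\tilde f=\bar f_{\hat m},\qquad\hat m\in\operatorname*{Argmin}_m\ \max_{m'}\Gamma(m,m').\tag{2.2}$$
The theorems specify $\mathcal C$, $k_j$ and $p_j$.

In the upper bounds, $C$ denotes a constant that may change from line to line. It depends only on $\theta,c_0,K,\Phi_0,\eta$ and the measure of $A$, and on $\Sigma$ and $\epsilon$ when these appear in the assumptions.

### 2.4. Principle of the proofs

Write $\nu_I(t)=P_It-\langle t,f_A\rangle$. For a pair of level $j$, put
$$w_{m,m'}^2=\|\hat f_m-\hat f_{m'}\|^2+p_j,\qquad u_{m,m'}=\frac{\bar f_m-\bar f_{m'}}{w_{m,m'}}.$$
Projections on convex sets are contractions, so $\|u_{m,m'}\|\le1$. Define
$$\xi_j=\max_{(m,m')\text{ of level }j}\big|\operatorname{Med}_i\nu_{I_{j,i}}(u_{m,m'})\big|,\qquad W=\frac8\eta\max_j\Big(\xi_j^2-\frac{\eta^2p_j}{16}\Big)_+.$$

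**Lemma 2.1.** *If $f_A\in\mathcal C$, then*
$$\|\tilde f-f_A\|^2\le c_\eta\min_m\big(\|\hat f_m-f_A\|^2+p_{j(m)}\big)+3W.$$

*Proof.* Let $Q(m)=\|\bar f_m-f_A\|^2+\operatorname{pen}(m)$. The triangle inequality and the projection property give
$$\tfrac12\|\hat f_m-f_A\|^2\le Q(m)-p_{j(m)}\le\|\hat f_m-f_A\|^2.$$
For a pair of level $j$, it follows that $w_{m,m'}^2\le4(Q(m)+Q(m'))$. Also $p_j\le Q(m)+Q(m')$. Hence
$$|\Gamma(m,m')-Q(m)+Q(m')|\le2w_{m,m'}\xi_j\le\frac\eta8w_{m,m'}^2+\frac8\eta\xi_j^2\le\eta\big(Q(m)+Q(m')\big)+W.$$
If $m^*$ minimizes $Q$, then
$$(1-\eta)Q(\hat m)-(1+\eta)Q(m^*)-W\le\Gamma(\hat m,m^*)\le\max_{m'}\Gamma(m^*,m')\le2\eta Q(m^*)+W.$$
Rearranging proves the lemma. □

For both choices of $\mathcal C$, the loss is at most $C\ln n$. It is therefore enough to prove
$$\mathbb E(W\wedge\ln n)\le C/n.\tag{2.3}$$
We shall bound $\xi_j^2$ by a quantity of order $(1+j+H_j)2^{j/(1+\theta)}/n$, with an additional observable term under $\alpha$-mixing. Condition [M3] allows $H_j$ to be almost as large as $2^{j/2}$, and this is the origin of the threshold $\theta=1$.

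## 3. Results for regular collections of models

### 3.1. Absolutely regular processes

Under $\beta$-mixing we take
$$a_j=4+j+[H_j],\qquad k_j=32a_j.\tag{3.1}$$

**Theorem 3.1.** *Let $\theta>0$. Assume* [M1], [M2], [M3($\theta$)] *and $\|f_A\|_\infty\le K$. Assume that the process, in discrete or continuous time, is $\beta$-mixing with rate $\theta$. Define $\tilde f$ by (2.2) and (3.1), with $\mathcal C=\mathcal C_2$ and $p_j=\eta2^j/n$. Then*
$$\mathbb E\|\tilde f-f_A\|^2\le c_\eta\,\mathbb E\min_m\Big(\|\hat f_m-f_A\|^2+2\eta\frac{D_m}n\Big)+\frac Cn,\tag{3.2}$$
*and*
$$\mathbb E\|\tilde f-f_A\|^2\le\inf_m\Big(c_\eta\|f_A-f_m\|^2+C\frac{D_m}n\Big).\tag{3.3}$$

**Remark 3.1.** This estimator depends only on the data, the collection and $\eta$. Inequality (3.2) compares it with the best candidate for the observed path, the candidates being computed on a fraction $1-2\eta$ of the sample.

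### 3.2. The strongly mixing case

Suppose that $|\mathcal M_n|\le n^\epsilon$ with $\epsilon>0$. We take
$$L=\Big\lceil\frac{150\epsilon}\theta\Big\rceil,\qquad a_j=4+\Big[\min\Big(j+H_j,\frac{\theta\ln n}{150}\Big)\Big],\qquad k_j=2^{L+9}a_j.\tag{3.4}$$
Let $\mathcal V_j$ be the set of spaces $S_m+S_{m'}$ with $(m,m')$ of level $j$. For $V\in\mathcal V_j$, consider the $k_j$ points $\hat f_{V,I_{j,i}}$. Let $\hat R_V$ be the smallest radius of a closed ball that is centered at one of these points and contains at least $3k_j/4$ of them. Put $\hat R_j=\max_{V\in\mathcal V_j}\hat R_V$.

**Theorem 3.2.** *Let $\theta>0$. Assume* [M1], [M2], [M3($\theta$)], *$|\mathcal M_n|\le n^\epsilon$ and $\|f_A\|_\infty\le K$. Assume that the process, in discrete or continuous time, is $\alpha$-mixing with rate $\theta$. Define $\tilde f$ by (2.2) and (3.4), with $\mathcal C=\mathcal C_2$ and*
$$p_j=\eta\frac{2^j}n+\frac{512}{\eta^2}\frac{\hat R_j^2}{a_j}.$$
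*Then (3.3) holds.*

A process with rate $\theta\ge1$ also has rate 1. Applying the two theorems with $\theta=1$ and $\eta=1/3$ gives the announced improvement of [7, Th. 3.1].

**Corollary 3.1.** *Assume* [M1]–[M3] *and $\|f_A\|_\infty\le K$. In discrete or continuous time, (1.1) holds for an estimator involving no unknown quantity in each of the following cases:*

- *the process is $\beta$-mixing with rate $\theta\ge1$;*
- *the process is $\alpha$-mixing with rate $\theta\ge1$, and $|\mathcal M_n|\le n^\epsilon$ for some fixed $\epsilon$, however large.*

### 3.3. Adaptation to unknown smoothness

Take $A=[0,1]$ and the piecewise polynomials of degree less than $r$ on regular dyadic partitions, with $D_m\le n$. On a ball of the Besov space $\mathcal B_{s,2,\infty}$ with $0<s<r$, one has $\|f_A-f_m\|=O(D_m^{-s})$ uniformly (see [9]). Choose $D_m$ of order $n^{1/(2s+1)}$ in (3.3). The risk is then $O(n^{-2s/(2s+1)})$, uniformly over the densities of the ball that are bounded by $K$.

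The rate of independent data is thus attained adaptively for every $\theta>0$, in both time settings. Under $\alpha$-mixing the estimator needs a positive lower bound on $\theta$. Under $\beta$-mixing it does not.

## 4. Results for general collections of models

We now drop [M3($\theta$)]. Put
$$\phi_n(D,H)=\min\Big\{\frac{HD^{1/(1+\theta)}}n,\Big(\frac Hn\Big)^{\frac{1+\theta}{2+\theta}}\Big\},\qquad\psi_n(D,H)=\frac Dn+\phi_n(D,H).$$

**Theorem 4.1.** *Assume* [M1], [M2] *and $\|f_A\|_\infty\le K$. Assume that the process, in discrete or continuous time, is $\beta$-mixing with rate $\theta>0$. Define $\tilde f$ by (2.2) and (3.1), with $\mathcal C=\mathcal C_\infty$ and $p_j=\kappa\phi_n(2^j,a_j)$. For a suitable constant $\kappa=\kappa(\theta,c_0,K,\Phi_0,\eta)$,*
$$\mathbb E\|\tilde f-f_A\|^2\le\inf_m\Big(c_\eta\|f_A-f_m\|^2+C\psi_n\big(D_m,H(2D_m)\big)\Big).$$

The next theorem shows that $\psi_n$ cannot be improved.

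**Theorem 4.2.** *Let $\theta>0$ and $A=[0,1]$. Let $D$ and $M$ be integers with $2\le D\le n$ and $4\le M\le e^n$. There are $M$ models of dimension $D$, satisfying* [M2] *with $\Phi_0^2=3$, such that in discrete time and in continuous time*
$$\inf_{\check f}\ \sup\ \mathbb E\|\check f-f\|^2\ge c(\theta)\,\psi_n(D,\ln M),$$
*where $c(\theta)>0$ depends only on $\theta$. The infimum is over all estimators. The supremum is over the strictly stationary processes with $\beta_\tau\le(1+\tau)^{-1-\theta}$ for all $\tau$ whose marginal density is bounded by 2 and belongs to one of the models.*

**Corollary 4.1.** *Let $0<\theta<1$ and $\epsilon>0$. For large $n$, there are collections satisfying* [M1]–[M3] *and $|\mathcal M_n|\le n^\epsilon$ with the following property. No estimator satisfies (1.1), with $C$ independent of $n$, for all the processes of Theorem 4.2. This remains true if 3 is replaced by any other constant.*

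*Proof.* Choose $b$ with $2<b<(1+\theta)/\theta$. Apply Theorem 4.2 with $D=\lceil(\ln n)^b\rceil$ and $M=[n^\epsilon]$. Since $b>2$, the quantity $M\sqrt De^{-x\sqrt D}$ is bounded in $n$ for each $x>0$, so [M3] holds. When $f$ belongs to a model, the right-hand side of (1.1) equals $CD/n$. But $\psi_n(D,\ln M)/(D/n)$ is of order $(\ln n)^{1-b\theta/(1+\theta)}$, which tends to infinity. □

**Remark 4.1.** The price $\psi_n(D,H)$ is of order $D/n$ if and only if
$$H=O\Big(\max\big\{D^{\theta/(1+\theta)},\,D(D/n)^{1/(1+\theta)}\big\}\Big).$$
For $D\le\sqrt n$ the first term is the larger one. The exponent in [M3($\theta$)] is therefore exact for every $\theta>0$.

## 5. Some considerations about the penalty

The estimator of [7] uses the projection estimators $\hat f_m^{\,0}$ computed on the whole sample. It selects $m$ by minimizing $-\|\hat f_m^{\,0}\|^2+\kappa D_m/n$. It cannot reach the threshold of Corollary 3.1.

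**Proposition 5.1.** *Fix $\theta>0$ and $\kappa>0$. Consider, in discrete time, the regular dyadic histograms on $[0,1]$ with $D_m\le n$. For every large $n$, there is a stationary Markov chain with uniform marginal and $\beta_k\le(1+k)^{-1-\theta}$ for which this penalized estimator has risk at least $c(\theta,\kappa)n^{-\theta/2}$. In particular, it does not satisfy (1.1) when $\theta<2$.*

The rule (2.2) only requires projection estimators, distances and medians of real numbers. We have not optimized its numerical constants, and those in (3.4) are too large for practical use. The penalties of Section 3 do not involve $c_0$, $K$ or $\Phi_0$. The penalty of Theorem 4.1 does, and it also involves $\theta$. We do not claim adaptation to these quantities for general collections.

## 6. Proofs

### 6.1. Preliminary results

We use two classical facts.

*Covariance inequality* (Dehling and Philipp [8]). If $U$ and $U'$ take values in a Euclidean space, with $\|U\|\le b$ and $\|U'\|\le b'$ almost surely, then
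$$|\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle|\le10\,bb'\,\alpha(\sigma(U),\sigma(U')).\tag{6.1}$$
The constant does not depend on the dimension. The bound follows from the scalar one, which has constant 4, and Grothendieck's inequality.

*Berbee's lemma* ([4]; see [21, Lemma 5.1]). Let $\zeta_1,\dots,\zeta_r$ take finitely many values. On an enlarged space there are independent variables $\zeta_i^*$, each distributed as $\zeta_i$, such that
$$\mathbb P(\zeta_i\ne\zeta_i^*)\le\beta\big(\sigma(\zeta_l,l<i),\sigma(\zeta_i)\big).$$

**Lemma 6.1.** *Assume* [M2] *and $\alpha$-mixing with rate $\theta$. Let $I$ be an interval of length $q$.*

(i) *If $\|u\|\le1$ and $\|u\|_\infty^2\le b$, then $\mathbb E\nu_I(u)^2\le Cb^{1/(1+\theta)}/q$.*

(ii) *If $V=S_m+S_{m'}$, then $\mathbb E\|\hat f_{V,I}-f_V\|^2\le C\dim(V)/q$.*

*Proof.* By Cauchy–Schwarz and (6.1), $|\operatorname{Cov}(u(X_s),u(X_t))|\le\min(K,10b\alpha_{|t-s|})$. Hence
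$$\mathbb E\nu_I(u)^2\le\frac2q\int_0^\infty\min(K,10c_0b\tau^{-1-\theta})\,d\tau=\frac{Cb^{1/(1+\theta)}}q.$$
For (ii), condition [M2] gives $\sum_\lambda\varphi_\lambda^2\le\Phi_0^2\dim V$ almost everywhere. Applying (6.1) to the vectors $(\varphi_\lambda(X_s))_\lambda$ yields the bound $20\Phi_0^2\dim(V)q^{-1}\int_0^\infty\alpha_\tau\,d\tau$. □

In particular,
$$\mathbb E\|\hat f_m-f_A\|^2\le\|f_A-f_m\|^2+CD_m/n.\tag{6.2}$$

**Lemma 6.2.** *Let $a_j$ be given by (3.1) or (3.4). For $j$ in a set of levels, let $\Delta_j$ be random variables such that*
$$\mathbb P(\Delta_j^2>y)\le(v_j/y)^{4a_j}+Cn^{-1-\theta/4}\quad\text{for all }y>0,\tag{6.3}$$
*where $0<v_j\le Ca_j2^{j/(1+\theta)}/n$.*

(i) *There is a constant $C_1=C_1(\theta)$ such that $\sum_j\mathbb E[(\Delta_j^2-C_1v_j)_+\wedge\ln n]\le C/n$.*

(ii) *Under* [M3($\theta$)], *for every $c>0$, we have $\mathbb E[\max_j(\Delta_j^2-c2^j/n)_+\wedge\ln n]\le C/n$, where $C$ also depends on $c$.*

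*Proof.* For $C_1\ge1$, integrating (6.3) bounds the $j$-th term in (i) by
$$v_jC_1^{-3a_j}+Cn^{-1-\theta/4}\ln n.$$
Since $j\le\log_2n+1$, both definitions of $a_j$ give $j\le C(\theta)a_j$. We can therefore choose $C_1$ so that $C_1^{3a_j}\ge a_j4^j$ for all $j$. Then $v_jC_1^{-3a_j}\le C2^{-j}/n$, and summing over the $O(\ln n)$ levels proves (i).

For (ii), use $a_j\le4+j+H_j$ and (2.1). For every $x>0$,
$$nC_1v_j\le Cx2^j+C\big(4+j+\ln\Sigma(x)\big)2^{j/(1+\theta)}.$$
Choose $x$ so that $Cx=c/2$. Then $nC_1v_j-c2^j$ is bounded above uniformly in $j$, and (ii) follows from (i). □

### 6.2. Proofs of Theorems 3.1 and 4.1

In this section the process is $\beta$-mixing and (3.1) is in force. Since $q_j=\eta n/(64a_j)$, there is a constant $c_1\in(0,1]$ such that $\beta_{q_j}\le1/16$ whenever $a_j\le c_1n$.

**Lemma 6.3.** *Suppose that $a_j\le c_1n$ and $N\le e^{2H_j}$. For $v\le N$ and $i\le k_j$, let $E_{v,i}$ be an event of probability at most $\delta$, determined by the process on $I_{j,i}$. Then*
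$$\mathbb P\Big(\exists v:\sum_i\mathbb 1_{E_{v,i}}\ge k_j/2\Big)\le(C\delta)^{4a_j}+Cn^{-1-\theta/2}.$$

*Proof.* We drop the index $j$ and put $\zeta_i=(\mathbb 1_{E_{v,i}})_{v\le N}$. Let $G=\lceil n^{\theta/(4+2\theta)}\rceil$ and $s=\lceil k/G\rceil$. Cut $\{1,\dots,k\}$ into at most $G$ groups of $s$ consecutive indices, the last one possibly shorter. On the event considered, some $v$ has at least $k/4$ occurrences in the odd groups or in the even groups. We fix one parity.

The groups of this parity are separated in time by at least $2sq\ge\eta n/G$. By Berbee's lemma, they coincide with mutually independent copies outside an event of probability at most
$$G\beta_{\eta n/G}\le CG^{2+\theta}n^{-1-\theta}\le Cn^{-1-\theta/2}.$$

Apply Berbee's lemma again inside each copy, with independent auxiliary randomness for different copies. This produces independent vectors $\zeta_i^*$, and each index is modified with probability at most $\beta_q\le1/16$.

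If $s=1$, this second step modifies nothing. Otherwise $s\le2k/G$. The number of modified indices is then a sum of at most $G$ independent variables with values in $[0,2k/G]$, and its mean is at most $k/16$. By Hoeffding's inequality, it exceeds $k/8$ with probability at most $e^{-G/512}\le Cn^{-1-\theta/2}$.

Outside these two exceptional events, some coordinate $v$ equals 1 in at least $k/8=4a$ of the independent vectors $\zeta_i^*$. This has probability at most $N2^k\delta^{4a}\le e^{2a}2^{32a}\delta^{4a}$. □

**Lemma 6.4.** *Suppose that $a_j\le c_1n$ and that $p_j$ is deterministic. Put $b_j=2^j$ if $\mathcal C=\mathcal C_2$, and $b_j=\min(2^j,1/p_j)$ if $\mathcal C=\mathcal C_\infty$. Then $\Delta_j=\xi_j$ satisfies (6.3) with $v_j=Ca_jb_j^{1/(1+\theta)}/n$. The constants do not depend on $p_j$.*

*Proof.* We first check that $\|u_{m,m'}\|_\infty^2\le Cb_j$ for pairs of level $j$. If $\mathcal C=\mathcal C_2$, then $u_{m,m'}\in S_m+S_{m'}$ and [M2] applies. If $\mathcal C=\mathcal C_\infty$, then pointwise
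$$|\bar f_m-\bar f_{m'}|\le\min(K,|\hat f_m-\hat f_{m'}|).$$
The claim follows from [M2] and the definition of $w_{m,m'}$.

The functions $u_{m,m'}$ are determined by the process before time $(1-2\eta)n$. The random measures $P_{I_{j,i}}$ are determined by the process after time $(1-\eta)n$. By the definition of $\beta$, treating these two families as independent changes any probability by at most $\beta_{\eta n}\le Cn^{-1-\theta}$. We do so, and condition on the first family.

If $\xi_j^2>y$, then for some pair at least $k_j/2$ of the events $\{\nu_{I_{j,i}}(u_{m,m'})^2>y\}$ occur. By Lemma 6.1(i), each of them has probability at most $Ca_jb_j^{1/(1+\theta)}/(ny)$. Lemma 6.3 gives the result. □

*Proof of Theorem 3.1.* The loss is at most $2\ln n+2K$, so we may assume that $n$ exceeds a constant. Then $\|f_A\|^2\le K\le\ln n$, so $f_A\in\mathcal C_2$. By (2.1), we also have $a_j\le c_1n$ at every level. Lemmas 6.4 and 6.2(ii), with $c=\eta^3/16$, give (2.3). Since $2^{j(m)}\le2D_m$, Lemma 2.1 gives (3.2). Inequality (3.3) then follows from (6.2). □

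*Proof of Theorem 4.1.* Here $f_A\in\mathcal C_\infty$. Write $\phi_j=\phi_n(2^j,a_j)$ and take $\kappa\ge1$.

Consider first a level with $a_j>c_1n$. Then $p_j\ge\kappa c_1$. Since $|\bar f_m-\bar f_{m'}|\le K$, we have $\xi_j^2\le4K^2/p_j$. For large $\kappa$ this is at most $\eta^2p_j/16$, so the level does not contribute to $W$.

At the other levels, Lemma 6.4 applies with
$$v_j\le C\frac{a_j}n\min(2^j,1/\phi_j)^{1/(1+\theta)}\le C\phi_j.$$
To check the last inequality, bound the minimum by $2^j$ when $\phi_j=a_j2^{j/(1+\theta)}/n$, and by $1/\phi_j$ when $\phi_j=(a_j/n)^{(1+\theta)/(2+\theta)}$. For large $\kappa$ we get $C_1v_j\le\eta^2p_j/16$, and Lemma 6.2(i) gives (2.3).

Finally, if $H_j\le4+j$, then $\phi_j\le2(4+j)2^{j/(1+\theta)}/n\le C2^j/n$. Otherwise $a_j\le2H_j$. In both cases $p_{j(m)}\le C\psi_n(D_m,H(2D_m))$. Lemma 2.1 and (6.2) complete the proof. □

### 6.3. Proof of Theorem 3.2

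Under $\alpha$-mixing we cannot treat the candidates as independent of the blocks. We therefore control the medians in all directions at once. The first lemma does this for one space. The second replaces the union bound over spaces.

**Lemma 6.5.** *Let $a\ge1$ be an integer and let $\delta\le1/8$. Let $Y_1,\dots,Y_s$ be random vectors in a Euclidean space such that, for all $i$ and all vectors $w$,*
$$\|Y_i\|^2\le a,\qquad\mathbb E\langle Y_i,w\rangle^2\le\delta\|w\|^2,\qquad\alpha\big(\sigma(Y_l,l<i),\sigma(Y_i)\big)\le\alpha.$$
*Then*
$$\mathbb P\big(\exists u,\ \|u\|\le1:\ \langle Y_i,u\rangle\ge1\text{ for at least }8a\text{ indices }i\big)\le3^s\big((4\delta)^{4a}+80a\alpha\big).$$

*Proof.* For $J\subset\{1,\dots,s\}$, define vectors $w_i^J$ as follows. Start from $w_1^J=0$. If $i\in J$, let $w_{i+1}^J$ be the projection of $w_i^J+Y_i/(2a)$ on the unit ball. Otherwise let $w_{i+1}^J=w_i^J$. For fixed $J$, the vector $w_i^J$ is a function of $Y_1,\dots,Y_{i-1}$.

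Suppose that the event occurs, and fix a corresponding $u$. Build $J$ step by step, including $i$ exactly when $\langle Y_i,u\rangle\ge1$ and $\langle Y_i,w_i^J\rangle<1/2$. At such a step,
$$\|w_{i+1}^J-u\|^2\le\|w_i^J-u\|^2+\frac{\langle Y_i,w_i^J-u\rangle}a+\frac{\|Y_i\|^2}{4a^2}\le\|w_i^J-u\|^2-\frac1{4a}.$$
Hence $|J|\le4a$. There is therefore a set $J'$ of $4a$ indices, disjoint from $J$, such that
$$\langle Y_i,w_i^J\rangle\ge1/2\quad\text{for all }i\in J'.\tag{6.4}$$

Now fix one of the at most $3^s$ pairs $(J,J')$. Let $E\in\sigma(Y_l,l<i)$. Markov's inequality and (6.1), applied with the Hilbert–Schmidt inner product, give
$$\mathbb P\big(E\cap\{\langle Y_i,w_i^J\rangle\ge\tfrac12\}\big)\le4\,\mathbb E\big\langle\mathbb 1_E\,w_i^J\otimes w_i^J,\ Y_i\otimes Y_i\big\rangle\le4\delta\,\mathbb P(E)+40a\alpha.$$
We iterate this along $J'$. Since $4\delta\le1/2$, the event (6.4) has probability at most $(4\delta)^{4a}+80a\alpha$. □

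**Lemma 6.6.** *Let $\mathcal G_1,\dots,\mathcal G_g$ be $\sigma$-fields such that $\alpha(\bigvee_{l\le r}\mathcal G_l,\bigvee_{l>r}\mathcal G_l)\le\alpha$ for all $r$. For $v\le N$ and $l\le g$, let $E_{v,l}\in\mathcal G_l$ have probability at most $\delta'$. Then, for every integer $L\ge1$,*
$$\mathbb P\Big(\exists v:\sum_l\mathbb 1_{E_{v,l}}\ge2^L\Big)\le Lg^3(g\delta'+10\alpha)N^{1/L}.$$

*Proof.* Let $J$ be an interval of $\{1,\dots,g\}$ and let $0\le d\le L$. Define $U_d(J)\in\{0,1\}^N$ by letting its $v$-th coordinate be the indicator of $\{\sum_{l\in J}\mathbb 1_{E_{v,l}}\ge2^d\}$. Put
$$t_d=N^{1-d/L},\qquad\bar U_d(J)=U_d(J)\,\mathbb 1_{\{\|U_d(J)\|^2\le t_d\}},\qquad T_d=\sum_{(J',J'')}\langle\bar U_d(J'),\bar U_d(J'')\rangle.$$
The sum runs over the pairs of intervals such that $J''$ starts just after $J'$ ends. There are at most $g^3$ such pairs.

Each coordinate of $\mathbb E\bar U_d(J')$ is at most $g\delta'$. The coordinates of $\mathbb E\bar U_d(J'')$ sum to at most $t_d$. Both random vectors have norm at most $\sqrt{t_d}$. By (6.1), $\mathbb ET_d\le g^3(g\delta'+10\alpha)t_d$. Thus, for $d<L$,
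$$\mathbb P(T_d\ge t_{d+1})\le g^3(g\delta'+10\alpha)N^{1/L}.$$

Suppose that $T_d<t_{d+1}$ for all $d<L$. We show by induction that $\|U_d(J)\|^2\le t_d$ for every $J$, with strict inequality when $d\ge1$. The case $d=0$ is trivial. If $v$ has at least $2^{d+1}$ occurrences in $J$, then $J$ splits into two adjacent intervals, each containing at least $2^d$ of them. By the induction hypothesis $\bar U_d=U_d$, so
$$\|U_{d+1}(J)\|^2\le T_d<t_{d+1}.$$
At $d=L$ this gives $\|U_L(\{1,\dots,g\})\|^2<1$, so no $v$ has $2^L$ occurrences. □

From now on the assumptions of Theorem 3.2 are in force.

**Lemma 6.7.** *For $V\in\mathcal V_j$ and $i\le k_j$, let $Y_{V,i}$ be a random vector determined by the process on $I_{j,i}$, with values in a Euclidean space that may depend on $V$. Assume that $\|Y_{V,i}\|^2\le a_j$ and that $\mathbb E\langle Y_{V,i},w\rangle^2\le\delta\|w\|^2$ for all $w$. Then*
$$\mathbb P\big(\exists V,\ \exists u,\ \|u\|\le1:\ \langle Y_{V,i},u\rangle\ge1\text{ for at least }k_j/4\text{ indices }i\big)\le(C\delta)^{4a_j}+Cn^{-1-\theta/4}.$$

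*Proof.* We drop the index $j$. We may assume $\delta\le1/8$, since otherwise the bound is trivial. Cut the $k$ indices into $g=2^{L+3}$ consecutive groups of size $s=64a$. Let $E_{V,l}$ be the event of Lemma 6.5 for the vectors $Y_{V,i}$ of group $l$. Its probability is at most
$$\delta'=3^{64a}\big((4\delta)^{4a}+80a\alpha_q\big).$$

Suppose that, for a given $V$, fewer than $2^L=g/8$ of the events $E_{V,l}$ occur. Then every $u$ in the unit ball satisfies $\langle Y_{V,i},u\rangle\ge1$ for fewer than $(g/8)s+g(s/8)=k/4$ indices. So we may apply Lemma 6.6, with $N=|\mathcal V_j|\le e^{2H_j}$.

Since $H_j\le\epsilon\ln n$, we have $H_j/L\le\min(H_j,\theta\ln n/150)\le a$. Hence $N^{1/L}3^{64a}\le e^{73a}$, and the probability is at most
$$Ce^{73a}(4\delta)^{4a}+Ce^{73a}a\,\alpha_q.$$
The first term is at most $(C\delta)^{4a}$. For the second, $a\le4+\theta\ln n/150$ gives $e^{73a}\le Cn^{\theta/2}$ and $\alpha_q\le C(\ln n/n)^{1+\theta}$. The second term is therefore at most $Cn^{-1-\theta/4}$. □

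*Proof of Theorem 3.2.* As before, we may assume that $f_A\in\mathcal C_2$. For $V\in\mathcal V_j$, let $Z_{V,i}=\hat f_{V,I_{j,i}}-f_V$, so that $\nu_{I_{j,i}}(u)=\langle Z_{V,i},u\rangle$ for $u\in V$. Let $R_V$ be the smallest number such that $\|Z_{V,i}\|\le R_V$ for at least $3k_j/4$ indices. Put
$$\rho_V=\sup_{u\in V,\ \|u\|\le1}\operatorname{Med}_i\langle Z_{V,i},u\rangle,\qquad\Delta_j=\max_{V\in\mathcal V_j}\Big(\rho_V-\frac{R_V}{\sqrt{a_j}}\Big)_+.$$

*Step 1: comparison of the radii.* The triangle inequality gives $\hat R_V\le2R_V$. Let $t$ be the center of a ball defining $\hat R_V$. Taking $u$ in the direction of $t-f_V$ shows that $\rho_V\ge\|t-f_V\|-\hat R_V$. Hence
$$R_V\le\hat R_V+\|t-f_V\|\le2\hat R_V+\rho_V.$$
Since $a_j\ge4$, we obtain $\rho_V\le\Delta_j+2\hat R_V/\sqrt{a_j}+\rho_V/2$.

Each $u_{m,m'}$ of level $j$ lies in the unit ball of some $V\in\mathcal V_j$. Therefore
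$$\xi_j^2\le\max_V\rho_V^2\le8\Delta_j^2+32\hat R_j^2/a_j.$$
By the choice of $p_j$,
$$W\le\frac{64}\eta\max_j\Big(\Delta_j^2-\frac{\eta^32^j}{128n}\Big)_+.\tag{6.5}$$

*Step 2: the tail of $\Delta_j$.* Suppose that $\Delta_j>r>0$. For some $V$ and some $u$ in its unit ball, at least $k_j/2$ indices satisfy $\langle Z_{V,i},u\rangle\ge r+R_V/\sqrt{a_j}$. At least $k_j/4$ of these also satisfy $\|Z_{V,i}\|\le R_V$. For those indices, $\langle Y_{V,i},u\rangle\ge1$, where
$$Y_{V,i}=\frac{Z_{V,i}}{r+\|Z_{V,i}\|/\sqrt{a_j}}.$$
We have $\|Y_{V,i}\|^2\le a_j$. By [M2] and Lemma 6.1(i), for $w\in V$,
$$\mathbb E\langle Y_{V,i},w\rangle^2\le\frac{Ca_j2^{j/(1+\theta)}}{nr^2}\|w\|^2.$$
Lemma 6.7 now gives (6.3) with $v_j=Ca_j2^{j/(1+\theta)}/n$. Lemma 6.2(ii) and (6.5) give (2.3).

*Step 3: the size of the penalty.* If $R_V^2>a_jy$, then more than $k_j/4$ of the real variables $\mathbb 1_{\{\|Z_{V,i}\|^2>a_jy\}}$ equal 1. By Lemma 6.1(ii), their second moments are at most $C2^j/(ny)$. Lemma 6.7 in dimension one gives
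$$\mathbb P\Big(\max_{V\in\mathcal V_j}R_V^2>a_jy\Big)\le\Big(\frac{C2^j}{ny}\Big)^{4a_j}+Cn^{-1-\theta/4}.$$
Integrating over $0<y<\ln n$ and using $\hat R_V\le2R_V$, we obtain $\mathbb E(p_j\wedge\ln n)\le C2^j/n$.

*Conclusion.* The loss is at most $4\ln n$. Hence Lemma 2.1 gives, for every $m$,
$$\|\tilde f-f_A\|^2\le c_\eta\|\hat f_m-f_A\|^2+C(p_{j(m)}\wedge\ln n)+C(W\wedge\ln n).$$
Taking expectations and using (6.2) proves (3.3). □

### 6.4. Proof of Theorem 4.2

In this section, $c$ and $C$ denote positive constants depending only on $\theta$.

*Step 1: a Markov chain.* We use a chain with holding times, of the type considered by Doukhan, Massart and Rio [10]. Let $B=[0,\ell]$ with $0<\ell\le1$, and let $h\ge1$. Let $\pi$ be a law on $[0,1]$ with density $f$ and $\pi(B)=\ell$. Put $\omega=1/h$ on $B$ and $\omega=1$ elsewhere, and define
$$z=1-\ell+\frac\ell h,\qquad\mu(dx)=\frac{\omega(x)f(x)}z\,dx,\qquad\Pi(x,\cdot)=(1-\omega(x))\delta_x+\omega(x)\mu.$$
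The law $\pi$ is invariant for the kernel $\Pi$. With $c_\theta=\frac13(1+\theta)^{-1-\theta}$, we claim that the stationary chain satisfies
$$\beta_k\le(1+k)^{-1-\theta}\ \text{ for all }k,\qquad\text{provided that }h=1\text{ or }\ell h^{1+\theta}\le c_\theta.\tag{6.6}$$

If $h=1$, the variables are independent. Otherwise let $\pi_1$ and $\pi_0$ be the law $\pi$ conditioned on $B$ and on its complement. A direct computation gives
$$(\pi_1-\pi_0)\Pi=(1-1/h)(1-\mu(B))(\pi_1-\pi_0).$$
Moreover $\delta_x\Pi=\pi_0\Pi$ for $x\notin B$, and $(\delta_x-\pi_1)\Pi=(1-1/h)(\delta_x-\pi_1)$ for $x\in B$.

Let $k\ge1$. Since $\pi=\ell\pi_1+(1-\ell)\pi_0$, the total variation distance between $\delta_x\Pi^k$ and $\pi$ is at most $\ell e^{-k/h}$ for $x\notin B$, and at most $2e^{-k/h}$ for $x\in B$. For a stationary Markov chain, $\beta_k$ is the $\pi$-average of this distance. Thus $\beta_k\le3\ell e^{-k/h}$. Finally,
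$$(1+k)^{1+\theta}e^{-k/h}\le(2k)^{1+\theta}e^{-k/h}\le((1+\theta)h)^{1+\theta},$$
which proves (6.6).

*Step 2: the models.* Put
$$d=D-1,\quad H=\ln M,\quad\ell_*=\Big(\frac Hn\Big)^{\frac{1+\theta}{2+\theta}},\quad\ell=\frac{\lceil d\ell_*\rceil}d,\quad h=\max\Big\{1,\Big(\frac{c_\theta}\ell\Big)^{\frac1{1+\theta}}\Big\}.$$
Then $1/d\le\ell\le1$ and $h\le n$, and (6.6) applies.

Let $S_0$ be the space of histograms on $d$ equal cells. Let $r_1,r_2,\dots$ be the Rademacher functions, extended with period 1. For $1\le m\le M$, set
$$e_m(x)=r_m(d\cdot x)\mathbb 1_B(x),\qquad S_m=S_0\oplus\mathbb Re_m.$$
The set $B$ is a union of cells. So the $e_m$ are orthogonal to $S_0$ and to one another, and $\|e_m\|^2=\ell$. For $t\in S_m+S_{m'}$, Cauchy–Schwarz gives
$$\|t\|_\infty^2\le(d+2/\ell)\|t\|^2\le3d\|t\|^2.$$
Hence [M2] holds with $\Phi_0^2=3$.

*Step 3: discrete time.* With Step 4 in view, we allow $n'$ observations, where $n\le n'\le Cn$. For $0<\varepsilon\le1$, let $\mathbb P_m$ be the law of $n'$ consecutive values of the chain with density $1+\varepsilon e_m$. Let $\mathbb P_0$ correspond to the density 1.

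The Kullback divergence between the initial laws is at most $\varepsilon^2\ell$. The divergence between the transitions from $x$ is at most $\omega(x)\varepsilon^2\ell/(hz)$, and $\omega$ has mean $z$ under each invariant law. By the chain rule,
$$\mathrm{KL}(\mathbb P_m,\mathbb P_0)\le\varepsilon^2\ell(1+n'/h)\le2\varepsilon^2\ell n'/h.$$
Take $\varepsilon^2=\min\{1,hH/(8\ell n')\}$, so that this is at most $H/4$. By Fano's inequality (see [20, Chap. 2]), any rule for identifying $m$ has average error probability at least
$$1-\frac{H/4+\ln2}H\ge\frac14.$$
The densities $1+\varepsilon e_m$ are at mutual squared distance $2\varepsilon^2\ell$. The average risk of any estimator is therefore at least
$$\frac{\varepsilon^2\ell}8\ge c\min\Big\{\ell,\frac Hn\ell^{-1/(1+\theta)}\Big\}=c\,\frac Hn\ell^{-1/(1+\theta)}\ge c\,\phi_n(D,H).$$
The equality uses $\ell\ge\ell_*$, and the last inequality uses $\ell\le2\max(\ell_*,1/d)$.

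It remains to obtain the term $D/n$. If $D=2$, it is at most $2\phi_n(D,H)$. If $D\ge3$, take independent observations with densities in $S_0$ equal to $(1\pm\varepsilon,1\mp\varepsilon)$ on each of $[d/2]$ disjoint pairs of cells, and to 1 elsewhere, with $\varepsilon^2=cd/n'$. Assouad's lemma (see [20, Chap. 2]) gives the classical lower bound $cD/n$ for the average risk. The larger of the two bounds is at least $c\psi_n(D,H)$.

*Step 4: continuous time.* Let $(\zeta_i)_{i\in\mathbb Z}$ be one of the stationary sequences of Step 3. Let $\mathcal N$ be an independent two-sided Poisson counting process of unit rate with $\mathcal N(0)=0$. For $\lambda\ge1$, the process $X_t=\zeta_{\mathcal N(\lambda t)}$ is strictly stationary and has the same marginal as $(\zeta_i)$.

Condition on $\mathcal N(\lambda\tau)=k$. The past before time 0 and the future after time $\tau$ are then obtained from $(\zeta_i)_{i\le0}$ and $(\zeta_{k+i})_{i\ge0}$ by independent time changes. Their marginal laws do not depend on $k$. By convexity of the total variation distance,
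$$\beta_\tau(X)\le F(\lambda\tau),\qquad\text{where }F(x)=\mathbb E(1+\mathcal N(x))^{-1-\theta}.$$
The function $F$ is continuous, satisfies $F(x)\le(1+e^{-x})/2$, and is $O(x^{-1-\theta})$ at infinity. Hence
$$\inf_{x>0}\frac{F(x)^{-1/(1+\theta)}-1}x>0.$$
We can thus choose $\lambda=\lambda(\theta)$ such that $F(\lambda\tau)\le(1+\tau)^{-1-\theta}$ for all $\tau\ge0$.

With probability at least $1/2$, we have $\mathcal N(\lambda n)\le2\lambda n$. On this event, the path on $[0,n]$ is a function of $\mathcal N$ and of $n'=1+\lceil2\lambda n\rceil$ consecutive values of $(\zeta_i)$. The bounds of Step 3 concern average risks, so they apply conditionally on $\mathcal N$. This proves the theorem in continuous time. □

### 6.5. Proof of Proposition 5.1

Use the chain of Section 6.4 with $f=1$, $h=\lceil\sqrt{2(\kappa+2)n}\,\rceil$ and $\ell=c_\theta h^{-1-\theta}$. It satisfies (6.6), and $h\le n/2$ for large $n$.

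The chain starts in $B$ with probability $\ell$. From outside $B$, it enters $B$ with probability $\mu(B)\ge\ell/h$ at each step. It therefore visits $B$ by time $n/2$ with probability at least
$$1-(1-\ell/h)^{[n/2]}\ge c(\theta,\kappa)n^{-\theta/2}.$$
After its first visit, it keeps the same value for $h-1$ further steps with probability at least $(1-1/h)^{h-1}\ge1/e$.

The finest histogram has more than $n/2$ cells. On the event just described, its squared norm is at least $h^2/(2n)\ge\kappa+2$, while its penalty is at most $\kappa$. The selected histogram must then have squared norm at least 2. Since it integrates to 1, its squared distance to $f=1$ is at least 1. □
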